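# A sparsity dichotomy for the maximum saving partition problem with pairwise savings

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the MAXIMUM SAVING PARTITION PROBLEM, jobs are grouped into feasible sets so as to save as much as possible over processing them separately. Fix a subgraph-closed class $\mathscr G$ of graphs and give every pair of jobs a non-negative value. Let a set save the largest value of a graph on it whose components are in $\mathscr G$. Feasible sets have at most $k$ jobs, where $k$ is an arbitrary constant. If $\mathscr G$ has degeneracy $d$, we give a randomized $(\frac12+(5d)^{-24})$-approximation for every $k$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no ratio above $\frac12+7d^{-1/C}$ holds for all $k$, where $C$ is an absolute constant. Under this assumption, $\frac12$ can therefore be beaten uniformly in $k$ if and only if $\mathscr G$ has bounded degeneracy. The algorithm also applies to spanning tree costs and interval union costs.

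*Keywords:* Partitioning; Saving; Degeneracy; Randomized rounding; Hardness of approximation

## 1. Introduction

A set $V$ of jobs is to be divided among identical machines. The sets that one machine can process form a hereditary family $\mathscr S$ containing all singletons, and processing $S$ costs $f(S)$. With $w_v=f(\{v\})$, the *saving* of $S$ is
$$g(S)=\sum_{v\in S}w_v-f(S).$$
The MAXIMUM SAVING PARTITION PROBLEM of Hassin and Monnot [8] asks for a partition of $V$ into members of $\mathscr S$ with the largest total saving.

Hassin and Monnot obtained the ratio $\frac12$ for five criteria $f$. These include **Max** and **Min**, the largest and the smallest weight in the set. They improved on $\frac12$ under restrictions on the weights. The same ratio is the standard guarantee for other grouping problems, such as edge-weighted spanning star forest [14] and carpool matching [11]. We ask which property of the cost function decides whether $\frac12$ can be beaten.

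In these problems the saving is carried by pairs of jobs. A *support* of $T\in\mathscr S$ is a graph $F_T$ on $T$, with non-negative edge values, such that for every $U\subseteq T$ the value of the edges inside $U$ is at most $g(U)$, with equality for $U=T$. We call a criterion *pairwise* if every feasible set has a support. This is the second level of the hierarchy of Feige et al. [5]. We call it *$d$-sparse* if the supports can also be oriented so that every job has at most $d$ in-neighbors, its *parents*. A job may have any number of children.

The general example is the following. Let $\mathscr G$ be a class of graphs that is closed under taking subgraphs and contains a graph with an edge. The input gives every pair of jobs a non-negative value. Under the *$\mathscr G$-criterion*, $g(S)$ is the largest value of a graph on $S$ whose components belong to $\mathscr G$. (The weights $w_v$ only have to be large enough to keep $f$ non-negative.) Paths, stars, trees and arbitrary graphs give the savings of vehicle routing, carpooling, network design and clustering, respectively. The *degeneracy* $d$ of $\mathscr G$ is the supremum of the minimum degrees of its members.

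Let $\tau(\mathscr G)$ be the supremum of the ratios that can be achieved in randomized polynomial time for every fixed bound $k$ on the size of feasible sets. Our main result is that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$,
$$\frac12+(5d)^{-24}\ \le\ \tau(\mathscr G)\ \le\ \frac12+7d^{-1/C}\tag{1}$$
for every such class, where $C$ is an absolute constant. For $d=\infty$ this reads $\tau(\mathscr G)=\frac12$. Thus the degeneracy alone determines the advantage over $\frac12$, up to a polynomial. The lower bound is unconditional and holds for every $d$-sparse criterion. The advantage it gives is numerically tiny, and we have not tried to optimize it.

The ratio $\frac12$ for pairwise criteria comes from the rounding of Kleinberg and Tardos [10], as used in [1,12]. For complete graphs, tightness of $\frac12$ is essentially due to Cardinal and Dumeunier [3], who treat the sum of squared class sizes. Our upper bound holds for every dense class, including classes of large girth and classes without regular subgraphs of large degree [15].

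Håstad [9] and Feige, Karpinski and Langberg [6] beat standard ratios on instances of bounded degree, and we borrow from [6] the idea of revising decisions that were nearly tied. In our setting only each separate support is sparse. Its degrees are unbounded, and the union of the supports may be dense. The approximation scheme of [1], in contrast, needs all the graphs to lie in one common graph that excludes a minor.

We write *opt* for the optimal saving and *apx* for the expected saving of the algorithm under discussion. Section 2 recalls the $\frac12$-approximation, Sections 3 and 4 improve it, and Section 5 proves the upper bound in (1). The right exponent of $d$ remains open, as does the exact threshold for forests.

## 2. $\frac12$-approximation

We use the linear program
$$\max\Big\{\sum_{T\in\mathscr S}g(T)x_T\ :\ \sum_{T\ni v}x_T=1\ \ (v\in V),\ \ x\ge0\Big\}.\tag{2}$$
Its value is at least *opt*, and it has polynomial size when $k$ is fixed. For a feasible solution $x$, the *overlap* of two jobs is $c(u,v)=\sum_{T\ni u,v}x_T$. The following algorithm has a parameter $0<\Delta\le1$.

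Algorithm **first copy**:

1. In each round $i=1,2,\dots$, draw independently for every $T$ a Poisson number of *copies* of $T$, with mean $\Delta x_T$. Order the copies of the round uniformly at random.
2. For every job $v$, take the first round in which some copy contains $v$. The *list* $L(v)$ consists of the copies of that round that contain $v$.
3. Assign $v$ to the first copy of $L(v)$. The jobs assigned to one copy form a class.

All lists are determined after $O(\Delta^{-1}\log|V|)$ rounds in expectation. The classes are feasible because $\mathscr S$ is hereditary.

**Theorem 1** (cf. [1,10,12]). *For distinct $u,v\in T$, Algorithm **first copy** assigns $u$ and $v$ to the same copy of $T$ with probability $x_T/(2-c(u,v))$. Hence $apx\ge\frac12\,opt$ for every pairwise criterion when $x$ is optimal.*

**Proof.** The copies that contain $u$ or $v$ have total rate $2-c(u,v)$. The event occurs exactly when the first of them is a copy of $T$. A class contained in a copy of $T$ saves at least the value of the edges of $F_T$ inside it. Summing over these edges gives $apx\ge\frac12\sum_Tg(T)x_T$. $\square$

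## 3. Generic algorithm

Suppose that every $T$ carries an oriented graph $F_T$ in which each job has at most $d$ parents. A copy of $T$ inherits this graph. We fix
$$\varepsilon=\frac1{2304\,d^6},\qquad \zeta=\frac1{8d^3},\qquad \alpha=3d\varepsilon,\qquad \beta=\varepsilon\zeta,\qquad \Delta=\frac1{10^5d^7}.$$

A job is *flexible* if its list has exactly two copies. There is a *link* with *tail* $u$ that *enters* $v$ if

- $L(u)=\{S,Q\}$ and $L(v)=\{S,R\}$ for three distinct copies $S,Q,R$;
- $u$ is a parent of $v$ in $S$; and
- $c(u,v)\le\Delta$.

Links depend on the lists and not on the orders. At most $2d$ links enter a job, and two jobs are joined by at most one link. The *middle* of a link is the one of its three copies that lies between the other two in the order.

A flexible job $v$ is a *root* if no link enters it. It is *anchored* if some link entering it has its middle outside $L(v)$. The other flexible jobs are *loose*. A *leader* of a loose job $v$ is a root or anchored job $y$ with a link to $v$ whose middle is outside $L(y)$.

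**Algorithm 1.**

1. Run **first copy**.
2. Mark every job independently with probability $\varepsilon$.
3. Decide which jobs *flip*, using independent private coins.
   - 3.1. A root flips if it is marked.
   - 3.2. An anchored job $v$ chooses a *trigger*: each tail of a link entering $v$ with probability $\frac1{2d}$, and $v$ itself with the remaining probability. It flips if its trigger is marked and a private coin of success probability $\zeta$ succeeds.
   - 3.3. A loose job $v$ is *pushed* if it is marked or one of its leaders flips. Let $p_v$ be the probability of this, given the lists and the orders. The job flips if it is pushed or a private coin of success probability $(\alpha-p_v)/(1-p_v)$ succeeds.
4. Move every job that flips to the other copy in its list.

Step 3.3 is well defined because $p_v\le\varepsilon+2d\varepsilon\le\alpha$. The number $p_v$ depends on $O(d^2)$ random choices and can be computed by enumeration.

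The two ends of a link disagree about their common copy exactly when this copy is the middle. The flip probabilities are chosen so that repaired disagreements pay for destroyed agreements, to first order. The triggers then produce a surplus.

**Lemma 2.** *Given the lists and the orders, a root, an anchored job and a loose job flip with probability $\varepsilon$, $\beta$ and $\alpha$, respectively. Given only the lists, the joint distribution of the assignments of the flexible jobs is invariant under moving all of them to their other copies. This holds both before and after Step 4.*

**Proof.** The first claim follows from Step 3. For the second, reverse the order of every round. This moves every flexible job to its other copy in Step 1. It preserves all middles, and hence the distribution of the flips. $\square$

## 4. Sparse criteria: approximation results

Consider a link from $u$ to $v$ with $L(u)=\{S,Q\}$ and $L(v)=\{S,R\}$. Let $W$ be the set of tails of the links entering $u$ or $v$. We call the link *clean* if

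(a) every link entering a job of $W\cup\{u,v\}$ uses the three copies $S,Q,R$; and

(b) no job of $W$ is joined by links, in either direction, to both $u$ and $v$.

Cleanness depends only on the lists.

**Lemma 3.** *Given lists for which this link is clean, Step 4 increases the probability that both $u$ and $v$ are assigned to $S$ by at least $\beta/(12d)$.*

**Proof.** Say that $u$ and $v$ *agree* if both or neither are assigned to $S$. By Lemma 2, the probability in question is half the probability of agreement.

The middle $M$ of $S,Q,R$ is uniformly distributed. Before Step 4 the jobs agree if and only if $M\ne S$. Let $X_M$ be the probability, given $M$, that exactly one of $u,v$ flips. The increase is then
$$\tfrac16\,(X_S-X_R-X_Q).\tag{3}$$

By (a), a job of $W\cup\{u,v\}$ that is not a root is anchored if and only if its list omits $M$. The job $v$ is not a root. Put $a=a'=\varepsilon$ if $u$ is a root, and $a=\beta$, $a'=\alpha$ otherwise.

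*Case $M=R$.* Here $v$ is loose and $u$ is one of its leaders. The job $u$ flips with probability $a$, and $v$ flips whenever $u$ does. Thus $X_R=\alpha-a$.

*Case $M=Q$.* Here $v$ is anchored. The job $u$ is a root or loose, so it flips with probability $a'$, and it flips whenever it is marked. Both jobs flip if $u$ is the trigger of $v$, $u$ is marked, and the coin of $v$ succeeds. This has probability $\beta/(2d)$. Thus $X_Q\le a'+\beta-\beta/d$.

*Case $M=S$.* Here $v$ is loose and $u$ is a root or loose. Thus $X_S=\alpha+a'-2P$, where $P$ is the probability that both flip. To bound $P$, fix the orders.

All leaders of $u$ and $v$ have the list $\{Q,R\}$. Hence each of the two jobs has at most $d$ leaders, and by (b) they have no common leader. A trigger of an anchored leader is either the leader itself or a job whose list is not $\{Q,R\}$. It is neither $u$ nor $v$, by (b) and because two jobs are joined by at most one link.

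Each of $u,v$ flips only if one of its *causes* occurs: it is marked, its private coin succeeds, or one of its leaders flips. A root has only the first cause. The probabilities of the causes of one job sum to at most $\varepsilon+\alpha+d\varepsilon\le2\alpha$.

By the description of the leaders and triggers, a cause of $u$ and a cause of $v$ depend on disjoint sets of random choices, unless both are flips of anchored leaders. Two distinct anchored jobs both flip with probability at most $\varepsilon\zeta^2$. Therefore
$$P\le4\alpha^2+d^2\varepsilon\zeta^2=\frac\beta{8d}+\frac\beta{8d}.$$

Combining the three cases and using $a\ge\beta$, we get
$$X_S-X_R-X_Q\ \ge\ a-\beta+\frac\beta d-2P\ \ge\ \frac\beta{2d}.$$
The lemma follows from (3). $\square$

**Theorem 4.** *Let $x$ satisfy the constraints of (2), and let every job have at most $d$ parents in each $F_T$. For every $T$ and every edge $uv$ of $F_T$, Algorithm 1 assigns $u$ and $v$ to the same copy of $T$ with probability at least $\big(\frac12+(5d)^{-24}\big)x_T$.*

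**Proof.** Let $u$ be a parent of $v$ and put $c=c(u,v)$. By Theorem 1, the probability before Step 4 is
$$\frac{x_T}{2-c}\ \ge\ \Big(\frac12+\frac c4\Big)x_T.\tag{4}$$

For a copy $S$ of $T$, let $\delta(S)\in\{-1,0,1\}$ be the change that Step 4 makes to the indicator that both jobs are assigned to $S$. We must estimate $\mathbb E\sum_S\delta(S)$.

A Poisson variable $N$ of mean $\lambda$ satisfies $\mathbb E[Nh(N)]=\lambda\,\mathbb E[h(N+1)]$. Hence round $i$ contributes $\Delta x_T\,\mathbb E\,\delta(S)$, where $S$ is now an extra copy of $T$ added to that round before it is ordered. We have $\delta(S)=0$ unless the earlier rounds miss both jobs, which has probability $e^{-(2-c)\Delta(i-1)}$. These probabilities satisfy
$$\frac12\ \le\ \sum_{i\ge1}\Delta e^{-(2-c)\Delta(i-1)}=\frac{\Delta}{1-e^{-(2-c)\Delta}}\ \le\ 2.\tag{5}$$
From now on we condition on earlier rounds that miss both jobs.

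Let $n_u$, $n_v$ and $n_{uv}$ count the other copies of the round that contain $u$ but not $v$, $v$ but not $u$, and both. They are independent Poisson variables with means $\Delta(1-c)$, $\Delta(1-c)$ and $\Delta c$.

If $L(u)$ or $L(v)$ equals $\{S\}$, then $\delta(S)$ has mean zero given the lists. Indeed, the other job either cannot flip or, by Lemma 2, is assigned to $S$ with probability $\frac12$ both before and after Step 4. For any other lists the mean is at least $-2\alpha$, since each job flips with probability at most $\alpha$.

Suppose first that $c>\Delta$. Both lists have at least two copies with probability at most $\Delta c+\Delta^2\le2\Delta c$. By (4) and (5), the final probability is at least
$$\Big(\frac12+\frac c4-8\alpha\Delta c\Big)x_T\ \ge\ \Big(\frac12+\frac\Delta8\Big)x_T,$$
which suffices.

Now let $c\le\Delta$. If both lists have at least two copies, then one of the following events occurs:

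- $n_{uv}\ge1$, of probability at most $\Delta c$;
- $n_u,n_v\ge1$ and $n_u+n_v\ge3$, of probability at most $\Delta^3$;
- $\mathcal E=\{n_{uv}=0,\ n_u=n_v=1\}$, of probability $\Delta^2(1-c)^2e^{-(2-c)\Delta}$.

On $\mathcal E$ there is a link from $u$ to $v$, with $L(u)=\{S,Q\}$ and $L(v)=\{S,R\}$. Given $\mathcal E$, the copies $Q$ and $R$ are independent. Each is drawn with probabilities $x_{T'}/(1-c)$ from the sets $T'$ that contain its own job and not the other. The copies that miss both jobs keep their original distribution. We show that the link is clean with conditional probability at least $1-30d^2\Delta$.

Consider the jobs reached from $u$ or $v$ in at most two steps, where a step goes from a job to one of its parents in $S$, $Q$ or $R$. There are at most $2(1+3d+9d^2)\le26d^2$ of them. If no fourth copy of the round contains any of them, then (a) holds. So (a) fails with probability at most $26d^2\Delta$.

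Suppose that (a) holds and a job $y$ violates (b). Then $L(y)=\{Q,R\}$, and one of the following holds:

- $y$ is a parent of $v$ in $R$, $c(y,u)\le\Delta$, and $y\in Q$;
- $y$ is a parent of $u$ in $Q$, $c(y,v)\le\Delta$, and $y\in R$.

Given $R$, there are at most $d$ candidates for the first alternative. Each lies in $Q$ with probability at most $\Delta/(1-c)\le2\Delta$. The second alternative is symmetric. Together they add at most $4d\Delta$, which proves the claimed bound.

A clean link therefore occurs with probability at least $\Delta^2/2$. Lemma 3 gives
$$\mathbb E\,\delta(S)\ \ge\ \frac{\Delta^2\beta}{24d}-2\alpha\big(\Delta c+31d^2\Delta^3\big)\ \ge\ \frac{\Delta^2\beta}{48d}-2\alpha\Delta c,$$
where we used $\alpha=24d^4\beta$ and the value of $\Delta$. By (4) and (5), the final probability is at least
$$\Big(\frac12+\frac c4-4\alpha\Delta c+\frac{\Delta^2\beta}{96d}\Big)x_T\ \ge\ \Big(\frac12+\frac{d^{-24}}{2\cdot10^{16}}\Big)x_T.$$
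Since $5^{24}>2\cdot10^{16}$, the theorem follows. $\square$

We apply the theorem to two further criteria. Under **Tree**, the jobs and a depot are the nodes of a complete graph with non-negative lengths, and $f(S)$ is the length of a minimum spanning tree on $S$ and the depot. Under **Span**, the jobs are intervals and $f(S)$ is the length of their union, that is, the busy time of the machine.

**Corollary 5.** *Let feasible sets have at most $k$ jobs, with $k$ and $d$ fixed. Every $d$-sparse criterion has a randomized $(\frac12+(5d)^{-24})$-approximation. This includes the $\mathscr G$-criterion when $\mathscr G$ has degeneracy $d$. With $d=1$ it includes **Tree**, **Span**, **Max** and **Min**.*

**Proof.** An oriented support of a set of size at most $k$ can be found by trying all oriented graphs and solving a linear system of inequalities for the values. We solve (2), apply Theorem 4, and sum over the edges as in Theorem 1. It remains to exhibit the supports.

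For the $\mathscr G$-criterion, take a graph that attains $g(T)$. It is a support because $\mathscr G$ is closed under subgraphs. To orient it, repeatedly remove a vertex of degree at most $d$ and make its remaining neighbors its parents.

For **Tree**, root a minimum spanning tree of $T$ and the depot at the depot. If $v$ has parent $u\in T$, give $uv$ the value $w_v-\ell(u,v)$, where $\ell$ is the length. This is non-negative by minimality. In a subset $U$, attach each job to its parent if the parent is in $U$, and to the depot otherwise. The resulting tree saves exactly the value of the edges inside $U$.

For **Span**, order the intervals by their left ends. The saving of a set is the sum, over its intervals, of the length shared with the union of the earlier ones. In $T$, let the parent of $v$ be the earlier interval that extends furthest to the right, and give the edge the length of their intersection. This length equals the term of $v$ in $T$. It is at most the term of $v$ in any subset that contains both intervals.

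For **Max** and **Min**, take a star centered at a heaviest and a lightest job, respectively. The edge to a leaf $v$ has value $w_v$. $\square$

**Remark 6.** The bound $k$ is used only to solve (2) and to find the supports. In weighted carpool matching, one packs vertex-disjoint stars of maximum total arc weight, with a bound on the number of leaves at each center. Edge-weighted spanning star forest is the symmetric case without these bounds. Index the variables of (2) by stars, including one-vertex stars. The dual constraints can be separated by sorting the possible leaves of each center, so the program is solvable in polynomial time. Theorem 4 then gives the ratio $\frac12+5^{-24}$ for both problems, with no restriction on star sizes. The guarantees in [11,14] are $\frac12$.

## 5. Dense criteria: hardness results

We start from LABEL COVER. An instance consists of a bipartite graph with sides $I$ and $J$, alphabets $A$ and $B$, and a map $\pi_{ij}:A\to B$ for every edge $ij$. Labels $a_i\in A$ and $b_j\in B$ satisfy $ij$ if $\pi_{ij}(a_i)=b_j$.

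By [2,16], in the regular form used in [4], there is a constant $C_0$ with the following property. For every $0<\delta<\frac12$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a $\delta$ fraction can. This holds with $|A|,|B|\le\delta^{-C_0}$, and with all vertices on each side having the same degree, bounded in terms of $\delta$.

The next lemma is a form of Feige's theorem [4]; see also [7]. We include a proof because we need the polynomial bound on $r$.

**Lemma 7.** *There is a constant $C_1$ such that for every $0<\eta<\frac12$ there is an $r\le\eta^{-C_1}$ for which the following problem is NP-hard. Given a set $\Omega$, an integer $m$, and a family of at most $rm$ subsets of $\Omega$, each of size $|\Omega|/m$, distinguish between:*

*Yes: some $m$ of the sets partition $\Omega$.*

*No: for every $t\ge0$, any $tm$ of the sets cover at most $(1-e^{-t}+\eta)|\Omega|$ elements.*

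**Proof.** Put $q=\lceil3/\eta\rceil$, $\Lambda=3q/\eta^2$ and $\delta=\eta/(3q^2\Lambda^2)$. The elements of $\Omega$ are the tuples $(j,i_1,\dots,i_q,z)$, where $j\in J$, each $i_l$ is a neighbor of $j$, and $z:B\to\{1,\dots,q\}$.

For $i\in I$ and $a\in A$, the set $S_{i,a}$ contains such a tuple if $i$ is a neighbor of $j$ and $i_l=i$ for $l=z(\pi_{ij}(a))$. By regularity, $|S_{i,a}|=|\Omega|/|I|$. We take $m=|I|$ and $r=|A|$. If a labeling satisfies all edges, then the sets $S_{i,a_i}$ partition $\Omega$.

Suppose that no labeling satisfies more than a $\delta$ fraction of the edges. Take $tm$ sets, say the $S_{i,a}$ with $a\in A_i$. We may assume $t\le1/\eta$, since otherwise the bound is trivial. Choose $(j,i_1,\dots,i_q)$ uniformly and put $B_l=\pi_{i_lj}(A_{i_l})$.

By Markov's inequality, some $|A_{i_l}|$ exceeds $\Lambda$ with probability at most $qt/\Lambda\le\eta/3$. The event that $|A_{i_1}|,|A_{i_2}|\le\Lambda$ and $B_1\cap B_2\neq\emptyset$ has probability at most $\Lambda^2\delta$. Otherwise we could satisfy more than a $\delta$ fraction of the edges in expectation: give each $i$ a random label from $A_i$ (any label if $A_i$ is empty), and give each $j$ the projected label of a random neighbor. Hence the $B_l$ are pairwise disjoint with probability at least $1-2\eta/3$.

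When they are disjoint, a random $z$ gives an uncovered element with probability at least $(1-1/q)^{\sum_l|A_{i_l}|}$. By Jensen's inequality, the uncovered fraction is at least
$$(1-1/q)^{qt}-2\eta/3\ \ge\ e^{-t}-1/q-2\eta/3\ \ge\ e^{-t}-\eta.\qquad\square$$

**Theorem 8.** *There is a constant $C$ with the following property. Let $0<\eta<\frac12$, and let $\mathscr G$ contain a graph $H_0$ of minimum degree at least $\eta^{-C}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the $\mathscr G$-criterion has no randomized polynomial-time approximation with a constant ratio above $\frac12+7\eta$. This holds even for $k=|V(H_0)|$ and pair values in $\{0,1\}$.*

**Proof.** Take $r$ from Lemma 7 and put
$$K=4r^2/\eta,\qquad\theta=\eta/K,\qquad D=\lceil64r^4/\eta^4\rceil.$$
Choose the absolute constant $C$ so that $\eta^{-C}\ge2D$.

In a maximum cut of $H_0$, every vertex has at least $D$ neighbors on the other side. Hence $H_0$ has a bipartite subgraph $H$ with sides $X$ and $Y$ and no isolated vertices, such that $|X|\ge|Y|$ and every vertex of $X$ has degree exactly $D$. The degrees in $Y$ may be very uneven. We order $Y$ by non-increasing degree.

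*The instance.* Given an instance of Lemma 7, choose an integer $n'$ such that $n=n'|\Omega|\ge32r/\eta^2$, and put $N=n/m$. The jobs are the triples $(h,\omega,l)$ with $h\in V(H)$, $\omega\in\Omega$ and $1\le l\le n'$. We call $h$ the *type* of the job. A pair of jobs has value 1 if their types are adjacent in $H$, and value 0 otherwise.

For every type $h$ and every set $S$ of the family, number the $N$ jobs $(h,\omega,l)$ with $\omega\in S$ by a uniformly random bijection to $\{1,\dots,N\}$. These bijections are independent. The *block* $(S,i)$ consists of the jobs that receive the number $i$ for $S$, so it has one job of each type. There are at most $rn$ blocks. The feasible sets are the singletons and the subsets of blocks. A feasible set saves the number of edges of $H$ among its types.

In a Yes instance, the $mN=n$ blocks of the $m$ chosen sets partition the jobs, so $opt\ge nD|X|$. We show that in a No instance, with probability at least $0.9$,
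$$opt\le\big(\tfrac12+7\eta\big)\,nD|X|.\tag{6}$$
An algorithm with a larger ratio, repeated a constant number of times, would then distinguish the two cases.

Given a partition, assign each class that is not a singleton to a block containing it. Let $a_h(L)=1$ if the job of type $h$ in block $L$ belongs to a class assigned to $L$, and let $a_h(L)=0$ otherwise. The saving is at most
$$\sum_L\sum_{xy\in E(H)}a_x(L)a_y(L).\tag{7}$$

*A bound for one type.* For a function $z$ from the blocks to $[0,1]$, let
$$Z_h(z)=\sum_{v\text{ of type }h}\ \max_{L\ni v}z(L),\qquad R_h(z)=Z_h(z)-\mathbb E\,Z_h(z).$$
An empty maximum is 0. The expectation is over the bijections, with $z$ a fixed function of the names $(S,i)$.

For $0<s<1$, let $\mathscr C_s$ contain each set $S$ independently with probability $|\{i:z(S,i)>s\}|/N$. The numbers that one job receives for different sets are independent and uniform. Hence
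$$\mathbb E\,Z_h(z)=n'\int_0^1\mathbb E\,\Big|\bigcup\mathscr C_s\Big|\,ds.$$
We apply the No property and the inequality $1-e^{-t}\le(1-s+s\ln s)+st$. Since $\int_0^1(1-s+s\ln s)\,ds=\frac14$, we obtain
$$\mathbb E\,Z_h(z)\le\big(\tfrac14+\eta\big)n+\int_0^1s\,|\{L:z(L)>s\}|\,ds=\big(\tfrac14+\eta\big)n+\tfrac12\sum_Lz(L)^2.$$

Every job is assigned to at most one block, so $\sum_La_h(L)z(L)\le Z_h(z)$. With $\varphi(a,z)=az-z^2/2$, it follows that for every partition and every $z$,
$$\sum_L\varphi\big(a_h(L),z(L)\big)\le\big(\tfrac14+\eta\big)n+R_h(z).\tag{8}$$

*The test functions.* Take $F\subseteq Y$ and arbitrary 0–1 functions $a_y$ on the blocks for $y\in F$. Let $x\in X$ have the neighbors $y_1,\dots,y_D$, in the order of $Y$. Put $\tilde u_{x,0}=0$ and, for $1\le j\le D$,
$$\tilde u_{x,j}=\min\Big\{1,\ \frac1{\theta j}\sum_{i\le j,\ y_i\in F}a_{y_i}\Big\}.$$
Let $z_x=\tilde u_{x,D}$. For $y\in Y$, let $z_y$ be the average of $\tilde u_{x,j-1}$ over the neighbors $x$ of $y$, where $j$ is the position of $y$ among the neighbors of $x$. Thus $z_y$ depends only on the members of $F$ that precede $y$ and on their functions.

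We claim that, with probability at least $0.9$, the following holds for all such data and all initial segments $P$ of $Y$:
$$\sum_{y\in P}R_y(z_y)\le\eta n|P|+Kn|F\cap P|,\qquad\sum_{x\in X}R_x(z_x)\le\eta n|X|+Kn|F|.\tag{9}$$

For the first inequality we may assume $F\subseteq P$. Fix the data, and reveal the at most $rn|P|$ values of the relevant bijections one by one. Exchanging two values of one bijection changes the sum by at most 2. Hence the differences of the Doob martingale are at most 2 in absolute value. By Azuma's inequality (see [13]), the inequality fails with probability at most
$$\exp\Big(-\frac{(\eta n|P|+Kn|F|)^2}{8rn|P|}\Big)\le\exp\big(-4|P|-rn|F|\big).$$
There are $2^{|P|}$ sets $F$, and at most $2^{rn|F|}$ choices of functions for each. So a given $P$ fails with probability at most $(2e^{-4})^{|P|}$.

The same computation, with $2^{|Y|}\le2^{|X|}$ sets $F$, bounds the failure probability of the second inequality by $(2e^{-4})^{|X|}$. These bounds sum to less than $0.1$, which proves the claim. Fix bijections that satisfy (9).

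*From edges to types.* Consider any partition. For $x\in X$, let $u_{x,j}$ be the mean of $a_{y_1},\dots,a_{y_j}$, with $u_{x,0}=0$. We suppress the argument $L$. The usual update formula for a sum of squared deviations is
$$\sum_{j=1}^D(a_{y_j}-u_{x,D})^2=\sum_{j=1}^D\Big(1-\frac1j\Big)(a_{y_j}-u_{x,j-1})^2.$$
Since $\varphi(a,z)=\frac12\big(a^2-(a-z)^2\big)$, it gives
$$\frac D2u_{x,D}^2=\sum_j\varphi(a_{y_j},u_{x,D})\le\sum_j\varphi(a_{y_j},u_{x,j-1})+\sqrt D.$$
Consequently
$$a_x\sum_ja_{y_j}\ \le\ D\,\varphi(a_x,u_{x,D})+\sum_j\varphi(a_{y_j},u_{x,j-1})+\sqrt D.\tag{10}$$

Now let $F$ contain each vertex of $Y$ independently with probability $\theta$, and form the test functions from the functions $a_y$ of the partition. A variance computation gives $\mathbb E_F|\tilde u_{x,j}-u_{x,j}|\le(\theta j)^{-1/2}$ for $j\ge1$. On $[0,1]$, the function $\varphi(a,\cdot)$ is 1-Lipschitz and concave. Replacing $u$ by $\tilde u$ in (10) therefore costs at most $3\sqrt{D/\theta}$ in expectation.

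We sum over $x$ and $L$, and use concavity for the terms that belong to one vertex $y$. This shows that (7) is at most
$$\mathbb E_F\sum_{h\in V(H)}\deg(h)\sum_L\varphi\big(a_h(L),z_h(L)\big)+4rn|X|\sqrt{D/\theta}.$$
By the choice of $D$, the last term is at most $\eta nD|X|$. The degrees of $H$ sum to $2D|X|$, so by (8) the first term is at most
$$\big(\tfrac12+2\eta\big)nD|X|+\mathbb E_F\sum_h\deg(h)R_h(z_h).$$

The degrees on $Y$ are non-increasing, so they form a non-negative combination of the indicators of initial segments. Thus (9) gives
$$\sum_{y\in Y}\deg(y)R_y(z_y)\le\eta nD|X|+Kn\sum_{y\in F}\deg(y).$$
Since $K\theta=\eta$, the right-hand side has expectation $2\eta nD|X|$. By the second part of (9) and $|Y|\le|X|$, the vertices of $X$ also contribute at most $2\eta nD|X|$ in expectation. Adding these estimates proves (6). $\square$

**Corollary 9.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the inequalities (1) hold for every subgraph-closed class $\mathscr G$ that contains a graph with an edge. In particular, under this assumption, $\tau(\mathscr G)>\frac12$ if and only if $\mathscr G$ has bounded degeneracy.*

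**Proof.** The lower bound is Corollary 5 for finite $d$, and Theorem 1 for $d=\infty$. For finite $d$, apply Theorem 8 with $\eta=d^{-1/C}$; the upper bound is trivial if this number is at least $\frac12$. For $d=\infty$, Theorem 8 applies with every $\eta$. $\square$
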